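\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\Id{{\rm Id}}
\def\mean{\mathbf E}
\def\prob{\mathbf P}
\def\rx{{\boldsymbol x}}
\def\rv{{\boldsymbol v}}
\def\e{\varepsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\HH{\mathcal H}
\def\T{\mathcal T}

\begin{document}
\title{Cucker-Smale flocking under heavy-tailed failures\\ and the prime factors of the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the discrete-time Cucker-Smale model with $k$ agents, time step less than $1/k$, and interactions that decay with exponent $\alpha$ in the distance. Each pair of agents communicates only at the instants of its own renewal process. These processes are independent, and their waiting times have probabilities proportional to $n^{-1-\gamma}$, $0<\gamma<1$, up to a polynomially small relative error. Thus failures have infinite mean duration.
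We prove that, for $\alpha\le\gamma$ and initial velocities not all equal, the relative velocity almost surely has a decay exponent $\theta\in(0,\infty]$ that depends only on $k$ and $\gamma$, and that flocking occurs if and only if $\theta>1$. For $\alpha>\gamma$ alignment fails with positive probability.
If $p$ is the largest prime factor of $k$, then $\theta=\infty$ exactly when $\gamma>\frac{p-2}{p-1}$, or when $\gamma=\frac{p-2}{p-1}$ and $p^3$ does not divide $k$. Flocking holds for all $\gamma$ and all $\alpha\le\gamma$ if and only if $k$ is a power of two. For three agents we compute $\theta$ explicitly.
\end{abstract}

\section{Introduction and main results}

A model of collective motion is useful to the extent that its conclusions survive when its idealizations are relaxed. One idealization in the model of Cucker and Smale \cite{CS} is that communication never breaks down. Canale, Dalmao, Mordecki and Souza \cite{CDMS} let every link fail with a fixed probability, independently of the other links and of the past. They obtained almost sure flocking at every failure rate when the interaction decays sub-linearly, and for small initial velocities when it decays linearly.

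Random failures have also been studied for hierarchical and other networks \cite{DM,RLX,HM}, and for graphs that are redrawn at random instants \cite{DHJK1,DHJK2}. A deterministic line of work assumes persistent excitation, that is, a minimal amount of communication in every time interval of a fixed length \cite{BF,ABR}. Cicolani, Continelli and Pignotti \cite{CCP} recently allowed this amount to decay polynomially in time. These works give sufficient conditions for flocking. As far as we know, none of them covers failures whose duration has infinite mean, for which a link that is down at time $t$ typically stays down for a time of order $t$. Such laws are a natural test of robustness: power laws of index less than one have been measured, over a wide range of scales, for the times between contacts of mobile devices \cite{Ch}.

In this paper we keep the model of \cite{CDMS}, give its failures such heavy-tailed durations, and obtain a necessary and sufficient condition for almost sure flocking. The model is not always robust, and the answer depends on the prime factorization of the number of agents.

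Let $k\ge2$ agents have positions $X_i[t]$ and velocities $V_i[t]$ in $\R^d$ at steps $t=0,1,\dots$, evolving by
\begin{equation}\label{eq:cs}
\begin{cases}
X_i[t+1]=X_i[t]+hV_i[t],\\
V_i[t+1]=V_i[t]+h\sum_{j\ne i}a_{ij}[t]\,(V_j[t]-V_i[t]),
\end{cases}
\qquad 0<h<\frac1k.
\end{equation}
A \emph{link} is an unordered pair $e=\{i,j\}$, and $m=\binom k2$ is the number of links. The weight of the link $e=\{i,j\}$ is
\begin{equation}\label{eq:weights}
a_{ij}[t]=\frac{\zeta^e_t}{(1+\|X_i[t]-X_j[t]\|)^{\alpha}},\qquad\alpha\ge0.
\end{equation}
Here $\zeta^e_t=1$ if $t$ is one of the \emph{connection times} $T_e(n)=\tau_{e,1}+\dots+\tau_{e,n}$, $n\ge1$, and $\zeta^e_t=0$ otherwise. The $\tau_{e,n}$ are independent copies of a positive integer random variable $\tau$. A geometric $\tau$ gives the failures of \cite{CDMS}. We assume instead that
\begin{equation}\label{eq:tail}
\prob(\tau=n)=c_0\,n^{-1-\gamma}\bigl(1+O(n^{-\eta})\bigr)\quad\text{as }n\to\infty,
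\end{equation}
for some $0<\gamma<1$ and $c_0,\eta>0$.

The center of mass moves with constant velocity. We write $\rx[t]$ and $\rv[t]$ for the vectors of positions and velocities relative to it, and $\|\cdot\|$ for the Euclidean norm. As in \cite{CDMS}, the system \emph{flocks} if $\rv[t]\to0$ and $\rx[t]$ converges.

\begin{theorem}\label{th:rate}
There is a number $\theta=\theta(k,\gamma)\in(0,\infty]$, depending only on $k$ and $\gamma$, such that the following holds for the system \eqref{eq:cs}--\eqref{eq:tail} and every deterministic initial condition with $\rv[0]\ne0$.
\par\noindent{\rm (i)} If $\alpha\le\gamma$, then almost surely
\[
\lim_{t\to\infty}\frac{\log\|\rv[t]\|}{\log t}=-\theta .
\]
Flocking has probability one if $\theta>1$ and probability zero if $\theta\le1$. If $\theta<1$, then $\rx[t]$ is almost surely unbounded.
\par\noindent{\rm (ii)} If $\alpha>\gamma$, then with positive probability $\rv[t]$ does not tend to zero.
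\end{theorem}

The second result decides when alignment is faster than every power of $t$.

\begin{theorem}\label{th:prime}
Let $p$ be the largest prime factor of $k$, and let $\gamma_c=\frac{p-2}{p-1}$. Then, for $0<\gamma<1$,
\par\noindent{\rm (i)} $\theta(k,\gamma)=\infty$ if $\gamma>\gamma_c$;
\par\noindent{\rm (ii)} $\theta(k,\gamma)<\infty$ if $\gamma<\gamma_c$;
\par\noindent{\rm (iii)} if $\gamma=\gamma_c$, then $\theta(k,\gamma)<\infty$ if and only if $p^3$ divides $k$.
\end{theorem}

The third result allows us to compare $\theta$ with the flocking threshold $1$.

\begin{theorem}\label{th:values}
{\rm (i)} If $k$ is not a power of two and $\gamma<1/2$, then
\[
\theta(k,\gamma)\le\frac{m(m-1)\log2}{2\pi}\,\tan\pi\gamma .
\]
{\rm (ii)} For $\gamma<1/2$, with the value at $\gamma=1/3$ given by continuity,
\begin{equation}\label{eq:three}
\theta(3,\gamma)=\frac{6\log2}{\pi^2}\,\frac{(1-3\gamma)\sin^3\pi\gamma}{\sin3\pi\gamma}\sum_{j=0}^\infty\frac1{(j+\gamma)(j+1-2\gamma)} .
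\end{equation}
This function increases strictly from $0$ to $\infty$ on $(0,1/2)$.
\par\noindent{\rm (iii)} For all $k$ and $\gamma$, we have $\theta(k,\gamma)\log2\ge\gamma k/320-\log(2k)$.
\end{theorem}

Since $\gamma_c=0$ when $p=2$, these theorems have the following consequence.

\begin{corollary}
Consider \eqref{eq:cs}--\eqref{eq:tail} with $\alpha\le\gamma$ and $\rv[0]\neq0$. If $k$ is a power of two, the system flocks almost surely for every $\gamma\in(0,1)$. For any other $k$ and all sufficiently small $\gamma$, almost surely the velocities align but the relative positions are unbounded.
\end{corollary}

\begin{remark}\rm
The loss of flocking occurs even for $\alpha=0$, so it is caused by the timing of the failures alone. The endpoint $\alpha=\gamma$ is the analogue of the linear case in \cite{CDMS}. Here it requires no bound on the initial velocity.
\end{remark}

\begin{remark}\rm
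By Theorem \ref{th:values}(iii), for fixed $\alpha\le\gamma$ all sufficiently large systems flock. We do not prove that $\theta(k,\gamma)$ is monotone in $\gamma$ for general $k$, and we do not determine the exact speed of alignment when $\theta=\infty$.
\end{remark}

Arithmetic enters in the following way. At large times a link works in long bursts, and an isolated burst replaces two velocities by their mean, almost exactly. The bursts of $j$ links can interlace at all scales only if $j(1-\gamma)<1$, and then they can average up to $j+1$ velocities. The dynamics is therefore close to a random product of averaging matrices, and $\theta$ is given by the Lyapunov exponent of this product. These matrices have rational entries, and their product can have all entries equal to $1/k$ only if the prime factors of $k$ occur in the denominators.

This obstruction is known from the design of gossip algorithms. Shi, Li, Johansson and Johansson \cite{SLJJ} showed that finitely many pair averagings can produce the global mean if and only if $k$ is a power of two. Liu, Li, Anderson and Shi \cite{LLAS} found the role of prime factors for averaging over cliques. In those works exact averaging is the update rule, whereas every step of \eqref{eq:cs} acts invertibly on the velocities. The condition $j(1-\gamma)<1$ is the classical criterion for the intersection of stable regenerative sets \cite{Ha,Be}. The same threshold appears in the work of Fontes, Gomes and Sanchis \cite{FGS} on the renewal contact process, which uses random times similar to our rounds below.

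\section{Numerical values}

The following values are evaluations of \eqref{eq:three}, not simulations, and they are not used in the proofs.
\begin{center}
\begin{tabular}{c|ccccccc}
$\gamma$&0.10&0.20&0.25&0.30&0.35&0.40&0.45\\\hline
$\theta(3,\gamma)$&0.15&0.34&0.48&0.68&1.01&1.68&3.73
\end{tabular}
\end{center}
Let $\alpha\le\gamma$. Three agents with $\rv[0]\ne0$ flock if and only if $\gamma$ exceeds the root $\gamma^*\approx0.349$ of $\theta(3,\gamma)=1$. For $\gamma=1/4$, therefore, two or four agents flock and three do not. For $\gamma=1/2$, systems of $3$ or $9$ agents align faster than any power of $t$, while systems of $5$ or $27$ agents align at a polynomial rate.

\section{Proof of Theorem \ref{th:rate}}

The letters $c,C$ denote positive constants that may change from line to line. Products of matrices are ordered in time, with later factors on the left.

\subsection{Products of step matrices}

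A \emph{step matrix} is a matrix $\Id-hL$, where $L$ is the Laplacian of a family of weights $a_{ij}\in[0,1]$ on the links. Thus $\rv[t+1]$ is obtained by applying a step matrix to each coordinate of $\rv[t]$. The eigenvalues of $L$ lie in $[0,k]$. Hence step matrices are invertible and doubly stochastic, and
\begin{equation}\label{eq:energy}
\|(\Id-hL)y\|^2\le\|y\|^2-h\sum_{\{i,j\}}a_{ij}(y_i-y_j)^2,\qquad y\in\R^k .
\end{equation}
In particular $\|\rv[t]\|$ is positive and non-increasing.

We regard all matrices as operators on $H=\{y\in\R^k:\sum y_i=0\}$, with the operator norm. For a set $E$ of links, $\Pi_E$ is the matrix that averages over each connected component of the graph with edges $E$. We call $\Pi_{\{e\}}$ a \emph{pair averaging}. The complete averaging, whose entries are all $1/k$, is zero on $H$.

The first lemma is a standard type of estimate for symmetric consensus systems (compare \cite{HT}).

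\begin{lemma}\label{l:contract}
Let $0<\omega\le1$. Let $\Phi$ be a product of step matrices that use only links of $E$ and give each link of $E$ total weight at least $\omega$. Then $\|\Phi-\Pi_E\|\le e^{-c\omega}$, where $c=c(k,h)$.
\end{lemma}

\begin{proof}
It suffices to follow a unit vector $y$ that is supported on one component and has zero sum. The component splits into two nonempty groups $U,U'$ with $\min_Uy-\max_{U'}y\ge g:=k^{-3/2}$. Let $F$ be the sum, over the steps already made, of the flux
\[
h\sum_{i\in U,\,j\in U'}a_{ij}|y_i-y_j|.
\]
The minimum over $U$ has decreased by at most $F$, and the maximum over $U'$ has increased by at most $F$. So the gap is at least $g/2$ while $F<g/4$. By \eqref{eq:energy}, each step made while $F<g/4$ lowers $\|y\|^2$ by at least $g/2$ times its flux. Some link of $E$ joins $U$ to $U'$, so these steps have total flux at least $\min(g/4,h\omega g/2)=h\omega g/2$. Thus $\|\Phi y\|^2\le1-h\omega g^2/4$.
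\end{proof}

Every such $\Phi$ satisfies $\Phi\Pi_E=\Pi_E\Phi=\Pi_E$. So if $\Phi$ consists of $j$ consecutive blocks, each as in the lemma with $\omega=1$, then
\begin{equation}\label{eq:blocks}
\|\Phi-\Pi_E\|\le e^{-cj}.
\end{equation}
A pair averaging is the limit of the powers of a step matrix. Hence \eqref{eq:blocks} also holds when each block is a product of pair averagings that uses exactly the links of $E$.

\subsection{Stable sets and rounds}

Let $S_e$ be independent $\gamma$-stable subordinators, normalized so that the tails of $S_e(1)$ and $\tau$ are asymptotically equal. Both tails have the form $(c_0/\gamma)x^{-\gamma}(1+O(x^{-\eta'}))$ with $\eta'>0$. We construct $\tau_{e,i}$ from $Y_i=S_e(i)-S_e(i-1)$ by matching quantiles. Then $|\tau_{e,i}-Y_i|\le C(1+Y_i^b)$ for some $b\in(\gamma,1)$. Almost surely $\sum_{i\le n}(1+Y_i^b)\le n^{b/\gamma+o(1)}$, by the Marcinkiewicz--Zygmund law, and $S_e(n)\ge\max_{i\le n}Y_i\ge n^{1/\gamma-o(1)}$, by the Borel--Cantelli lemma. So there is $\delta_0>0$ such that, almost surely,
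\begin{equation}\label{eq:coupling}
|T_e(i)-S_e(i)|\le S_e(i)^{1-\delta_0}\quad\text{for all large }i.
\end{equation}

Let $Z_e$ be the closed range of $S_e$, and let $D_e(s)=\inf(Z_e\cap(s,\infty))$. We call the $Z_e$ simply \emph{the sets}. We use two filtrations: $\HH_s$ is generated by the $Z_e\cap[0,s]$, and $\G_s$ is generated by the $D_e(r)$, $r\le s$, so that it also knows the next point of each set. The following facts are classical \cite{Be}.

\smallskip\noindent(Z1) For $a>0$, $D_e(a)$ has the law of $a(1+\xi)$, where $\xi$ has density $\frac{\sin\pi\gamma}{\pi}\frac{z^{-\gamma}}{1+z}$ on $(0,\infty)$. A fixed positive point is almost surely not in $Z_e$. For $a\ge0$ and $\e>0$ it follows that
\begin{equation}\label{eq:hit}
c\Bigl(\frac{\e}{a+\e}\Bigr)^{1-\gamma}\le\prob\bigl(Z_e\text{ meets }(a,a+\e)\bigr)\le C\Bigl(\frac{\e}{a+\e}\Bigr)^{1-\gamma}.
\end{equation}

\noindent(Z2) If $s$ is a finite $\G$-stopping time, then given $\G_s$ the subordinators restart independently from the points $D_e(s)$.

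\smallskip\noindent(Z3) If $g$ is the last point of $Z_e$ before $a$, then $\prob(D_e(a)>x\mid\HH_a)=\bigl(\frac{a-g}{x-g}\bigr)^\gamma$ for $x\ge a$.

\smallskip\noindent(Z4) The scaling $(S_e)_e\mapsto(\frac12S_e(2^\gamma\,\cdot))_e$ preserves the law, and it is mixing by Blumenthal's zero-one law.

\smallskip
For fixed $0<a<b<b'$ we have
\begin{equation}\label{eq:silence}
\prob(Z_e\cap[b,b']=\emptyset\mid\HH_a)\ge c.
\end{equation}
Indeed, given $D_e(a)>(a+b)/2$, the event $D_e(a)>b'$ has probability at least $c$ by (Z3). Given $D_e(a)\le(a+b)/2$, we use (Z1) and (Z2).

Call a nonempty set $E$ of links \emph{small}, \emph{critical} or \emph{large} according as $|E|(1-\gamma)$ is less than, equal to or greater than $1$. Let $s$ be a $\G$-stopping time at which the $D_e(s)$, $e\in E$, are distinct and one of them equals $s$. Define
\[
s_0=s,\qquad s_{i+1}=\max_{e\in E}D_e(s_i),\qquad\ell_i=s_{i+1}-s_i .
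\]
The intervals $[s_i,s_{i+1}]$ are the \emph{rounds}. Each of them meets all the sets of $E$. Given a $\G_s$-measurable time $\bar s>s_1$, put
\[
N=\inf\{i:s_i\ge\bar s\}.
\]
If $|E|=1$, then $s_i=s$ for all $i$ and $N=\infty$. If $|E|\ge2$, then almost surely the $s_i$ increase strictly and each lies in exactly one of the sets. In this case the $s_i$ stay below any common point of the sets of $E$ that lies beyond $s$, and each open interval $(s_{2i},s_{2i+2})$ meets all the sets of $E$.

\begin{lemma}\label{l:rounds}
Let $|E|\ge2$, $\rho=(\bar s-s)/\ell_0$ and $x\ge1$. In {\rm (a)} and {\rm (b)} the probabilities are conditional on $\G_s$.
\par\noindent{\rm (a)} If $E$ is small, then $\prob(x<N<\infty)\le Ce^{-cx}$. If also $\rho\ge3$, then $\prob(N=\infty)\ge c$.
\par\noindent{\rm (b)} If $E$ is critical, then $\prob(N>x)\le C(1+\log\rho)x^{-1/2}$. If also $3\le\rho\le9$, then $\prob(N>x)\ge cx^{-1/2}$.
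\par\noindent{\rm (c)} If $E$ is large, then $\prob(1\le s<\bar s\le2,\ N>x)\le Ce^{-c\sqrt x}$.
\end{lemma}

\begin{proof}
Put $\mu=|E|(1-\gamma)$.

(a) Suppose first that the sets of $E$ start at arbitrary points of $[0,1]$. Divide $[2,3]$ into closed dyadic intervals of length $\e$, and let $A$ count those that meet all these sets. By \eqref{eq:hit} and (Z2),
\[
\mean A\ge c\e^{\mu-1},\qquad \mean A^2\le C\e^{\mu-1}\sum_{1\le i\le1/\e}i^{-\mu}\le C\e^{2\mu-2}.
\]
Thus $\prob(A>0)\ge c$. By compactness, the sets have a common point in $[2,3]$ with probability at least $c$. After scaling, this gives the second assertion.

Next put $\ell(r)=\max_{e\in E}D_e(r)-r$, $r_0=s$ and $r_{l+1}=r_l+3\ell(r_l)$. Say that trial $l$ succeeds if the sets have a common point in $(r_l,r_{l+1}]$. This has conditional probability at least $c$. Also $\ell(r_{l+1})\le3\ell(r_l)\max_e\xi_e$, where the $\xi_e$ are conditionally independent copies of $\xi$. So, for a sufficiently small $q\in(0,1)$,
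\[
\mean\bigl[\ell(r_{l+1})^q;\text{ trial $l$ fails}\mid\G_{r_l}\bigr]\le(1-c)\,\ell(r_l)^q .
\]
If trial $l$ succeeds, then $s_\infty:=\lim s_i\le r_{l+1}$. Summing up to the first success gives $\mean[(s_\infty-s)^q\mid\G_s]\le C\ell_0^q$.

Apply these two facts at time $s_i$ to $\Delta_i=s_\infty-s_i$. We have $\Delta_{i+1}=\Delta_i-\ell_i$, and $\Delta_i\le3\ell_i$ with conditional probability at least $c$. Therefore
\[
\mean[\Delta_i^q-\Delta_{i+1}^q\mid\G_{s_i}]\ge c\ell_i^q\ge c\,\mean[\Delta_i^q\mid\G_{s_i}].
\]
Normalize $s=0$ and $\bar s=1$. Then $\mean\Delta_i^q\le Ce^{-ci}$. If $i+1<N<\infty$ and $\Delta_i\le\e$, the round $[s_i,s_{i+1}]$ lies in $[1-\e,1]$, so the set that starts at $0$ meets this interval. Hence
\[
\prob(i+1<N<\infty)\le C\e^{-q}e^{-ci}+C\e^{1-\gamma}.
\]
It remains to take $\e=e^{-c'i}$ with $c'$ small.

(b) Keep $s=0$ and $\bar s=1$, so that $\ell_0=1/\rho$. For $\e=2^{-l}$, let $\nu_l$ count the rounds that end before $1$ and have length in $(\e/2,\e]$. Thus $N=1+\sum_{l\ge0}\nu_l$. Let $A_l$ count the integers $0\le b\le2/\e$ for which $[s_1+b\e,s_1+(b+2)\e]$ meets all the sets of $E$. Then $\nu_l\le1+4A_l$. All the sets start in $[0,s_1]$, and one starts at $0$, so \eqref{eq:hit} gives
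\begin{equation}\label{eq:count}
\mean A_l\le C\sum_{0\le b\le2/\e}(b+1)^{-(|E|-1)(1-\gamma)}\,(b+1+\ell_0/\e)^{-(1-\gamma)} .
\end{equation}
For $\mu=1$, splitting the sum at $b+1=\ell_0/\e$ bounds it by $C\Lambda$, where $\Lambda=1+\log\rho$.

Suppose that some round ending before $1$ has length at most $\e$. At the start of the first such round, all the sets restart within distance $\e$ of each other. By \eqref{eq:hit}, the conditional expectation of $A_l$ is then at least $c\sum_{1\le b\le1/\e}b^{-1}\ge cl$. So such a round exists with probability at most $C\Lambda/l$. By Markov's inequality for $V_l=\nu_0+\dots+\nu_{l-1}$,
\[
\prob(N>x)\le C\Lambda/l+C\Lambda l/x .
\]
Taking $l=\lceil\sqrt x\,\rceil$ gives the upper bound. In particular $N<\infty$ almost surely.

Now let $3\le\rho\le9$ and $\e=2^{-l}$ with $l\ge5$. Let $a\in[1/2,3/4]$ be a multiple of $4\e$. With probability at least $c\e^\mu=c\e$, every set of $E$ meets $(a,a+\e)$, avoids $[a+2\e,a+3\e]$, and meets $(a+3\e,a+4\e)$. On this event the round containing $a+2\e$ lies in $(a,a+4\e)$ and is longer than $\e$. Summing over $a$ gives $\mean(\nu_{l-2}+\nu_{l-1})\ge c$, and hence $\mean V_l\ge cl$.

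Apply \eqref{eq:count} from the start of a round counted in $V_l$. This round is longer than $2^{-l}$, so the expected number of counted rounds from it onward is at most $Cl^2$. Thus $\mean V_l^2\le Cl^2\,\mean V_l$. The upper bound gives $\mean[V_l;N\le x]\le\mean\min(N,x)\le C\sqrt x$. This is at most $\frac12\mean V_l$ if $l=\lceil C'\sqrt x\,\rceil$ with $C'$ large. By the Cauchy--Schwarz inequality,
\[
\prob(N>x)\ge\frac{(\mean V_l)^2}{4\,\mean V_l^2}\ge\frac cl\ge cx^{-1/2}.
\]

(c) For $\mu>1$ the sum in \eqref{eq:count} is bounded, even when extended to all $b\ge0$. So, from the start of any round, the expected number of later rounds with length in $(\e/2,\e]$ is at most $C$. By Markov's inequality and (Z2), the number of such rounds has an exponential tail, uniformly in $\e$.

By \eqref{eq:hit}, the probability that some subinterval of $[1,2]$ of length $2^{-l}$ meets all the sets of $E$ is at most $C2^{-l(\mu-1)}$. Outside this event, the rounds contained in $[1,2]$ have lengths in $l$ dyadic ranges. The probability in (c) is therefore at most $C2^{-l(\mu-1)}+Cle^{-cx/l}$. Take $l=\lceil\sqrt x\,\rceil$.
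\end{proof}

\subsection{The limit matrices}

We divide $[1,2)$ by means of a finite tree of intervals. If no set meets $[1,2)$, the tree is empty. Otherwise its root is $[\min_eD_e(1),2)$. A node $I=[s,\bar s)$ has the link set $E=\{e:D_e(s)<\bar s\}$, which consists of the links whose sets meet $I$. It also has the rounds and the number $N$ defined above. If $N=\infty$, the node is a leaf. Otherwise its children are
\[
[s_i,\min(s_{i+1},\bar s)),\qquad 0\le i<N.
\]
Each child loses the link that attains the maximum defining $s_{i+1}$. So the tree has depth less than $m$, and it is finite. Let $M(I)$ be the product of the matrices $\Pi_E$ over the leaves contained in $I$. Let $M_0$ be this product for the root, with $M_0=\Id$ for the empty tree.

There is a description of $M_0$ that does not mention the tree. For an interval $I$ and an integer $\lambda$, let $\Psi^\lambda(I)$ be the product obtained by applying $\Pi_{\{e\}}$ at every instant $S_e(i/\lambda)\in I$. If $Z_e$ meets an open interval, then $S_e$ spends a positive time in it. Suppose that only sets of $E$ meet $I$, and that $I$ contains $j$ disjoint open intervals, each meeting all the sets of $E$. Then \eqref{eq:blocks} gives
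\begin{equation}\label{eq:sample}
\limsup_{\lambda\to\infty}\|\Psi^\lambda(I)-\Pi_E\|\le e^{-cj}.
\end{equation}
For a leaf, $j$ is arbitrary. Therefore $\Psi^\lambda(I)\to M(I)$ for every node, and $\Psi^\lambda([1,2))\to M_0$. Using \eqref{eq:sample} again, we obtain
\begin{equation}\label{eq:prune}
\|M(I)-\Pi_E\|\le e^{-cj}\quad\text{for every node with }N>2j .
\end{equation}
The \emph{$j$-pruned tree} is obtained by turning every node with $N>2j$ into a leaf. It has at most $(2j)^m$ leaves.

Applying the scaling (Z4) $n$ times transfers all these definitions to the \emph{window} $[2^n,2^{n+1})$. We obtain a stationary mixing sequence $M_0,M_1,\dots$ with $\|M_n\|\le1$, whose law depends only on $k$ and $\gamma$. By the Furstenberg--Kesten theorem \cite{FK}, we can define $\theta\in[0,\infty]$ by the almost sure identity
\begin{equation}\label{eq:theta}
-\theta\log2=\lim_{n\to\infty}\frac1n\log\|M_{n-1}\cdots M_0\|=\inf_{n\ge1}\frac1n\mean\log\|M_{n-1}\cdots M_0\| .
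\end{equation}
With positive probability all the sets meet $(1,2)$, and then $\|M_0\|\le e^{-c}$ by \eqref{eq:sample}. Thus $\theta>0$.

\begin{lemma}\label{l:pattern}
Let $P=\Pi_{E_r}\cdots\Pi_{E_1}$, where $a$ of the sets $E_i$ are critical and the others are small. Put $\ell=1/(6r+1)$. For every integer $x\ge1$, the following event has conditional probability at least $cx^{-a/2}$ given $\HH_{1/8}$: no set meets $[1/4,1+\ell]$, and $\|M_0-P\|\le ae^{-cx}$.
\end{lemma}

\begin{proof}
The first requirement has conditional probability at least $c$ by \eqref{eq:silence}. Divide $[1+\ell,2]$ into $r$ stages of length $6\ell$. Let $[b,b+6\ell]$ be stage $i$, and condition on $\HH_b$, assuming that no set meets $[b-\ell,b]$.

By (Z3), with probability at least $c$, the point $D_e(b)$ lies beyond the stage for all $e\notin E_i$, lies in $(b,b+\ell/3)$ for one $e\in E_i$, and lies in $(b+2\ell/3,b+\ell)$ for the other $e\in E_i$. Start the rounds of $E_i$ at $s=\min_eD_e(b)$, with $\bar s=s+3\ell<b+4\ell$. If $|E_i|\ge2$, then $3\le\rho\le9$. By Lemma \ref{l:rounds}, we have $N=\infty$ with probability at least $c$ if $E_i$ is small, and $N>2x$ with probability at least $cx^{-1/2}$ if $E_i$ is critical. Finally, by \eqref{eq:silence} applied at time $b+4\ell$, the sets of $E_i$ avoid $[b+5\ell,b+6\ell]$ with conditional probability at least $c$. This allows the next stage to begin.

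When all the stages succeed, apply \eqref{eq:sample} to each of them. The small stages contribute no error, and each critical stage contributes at most $e^{-cx}$.
\end{proof}

Averaging over a group of $2^b$ agents is a product of pair averagings: identify the group with $\{0,1\}^b$ and average along one coordinate after another. Choose $b$ with $k/2<2^b\le k$. Let $W$ average first over the last $2^b$ agents, and then over the first $2^b$. Every vector in the range of $W$ is constant on the first $2^b$ agents and constant on the rest. So $W$ has rank at most one on $H$:
\[
Wy=\langle w,y\rangle u,\qquad u,w\in H,\quad\|w\|=1,\quad\|u\|\le1 .
\]
Let $G_0$ be the event of Lemma \ref{l:pattern} for $P=W$, on which $M_0=W$, and let $G_n$ be the same event for window $n$. By ergodicity, $G_n$ occurs along a sequence $n_1<n_2<\cdots$ of positive density. Put
\[
b_i=\langle w,M_{n_{i+1}-1}\cdots M_{n_i+1}u\rangle .
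\]
Then $|b_i|\le1$ and
\begin{equation}\label{eq:rankone}
M_{n_{i+1}}\cdots M_{n_i}=b_iW,\qquad M_{n_i}\cdots M_{n_1}=b_1\cdots b_{i-1}W .
\end{equation}

\subsection{Comparison with the discrete system}

Fix $\beta\in(0,\gamma)$. Call a choice of weights for the steps $2^n\le t<2^{n+1}$ \emph{admissible} if the weight of $e$ lies in $[2^{-\beta n},1]$ when $\zeta^e_t=1$ and vanishes otherwise. Let $\Phi_n$ be the corresponding product of step matrices.

\begin{lemma}\label{l:approx}
There is $\delta>0$ such that, almost surely, $\|\Phi_n-M_n\|\le2^{-\delta n}$ for all large $n$ and all admissible weights.
\end{lemma}

\begin{proof}
Let $\T_K$ consist of the points $D_{e_r}\circ\dots\circ D_{e_1}(1)$ with $1\le r\le K$. Call the window $[1,2)$ \emph{$(K,\e)$-regular} if no set comes within distance $\e$ of $1$ or $2$, and if for every $s\in\T_K$:
\par\smallskip\noindent(R1) no set meets $(s-\e,s)$;
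\par\noindent(R2) the subordinator whose range contains $s$ spends a time at least $\e$ in $[s,s+\e/4]$.
\par\smallskip\noindent
We first prove that, with $q=(1-\gamma)/2$,
\begin{equation}\label{eq:regular}
\prob\bigl(\text{the window is not $(K,\e)$-regular}\bigr)\le C^K\e^{q}.
\end{equation}

For $s\in\T_K$, let $g(s)$ be the minimum of $1$ and the distances between the $m$ points $D_e(s)$. Define $g(1)$ in the same way, including the point $1$ in the list. By \eqref{eq:hit}, $\mean g(1)^{-q}<\infty$.

Consider a move from $s$ to $s'=D_f(s)>s$. We have $s'-s\ge g(s)$. The sets with $D_e(s)\ge s'$ avoid $(s,s')$ and keep their next point. Each of the other sets restarts at distance at least $g(s)$ before $s'$. By \eqref{eq:hit}, it comes within distance $zg(s)$ of a given point of $[s',\infty)$ with probability at most $Cz^{1-\gamma}$. By independence of the sets, for $0<z\le1$,
\[
\prob\bigl(g(s')<zg(s)\text{ or some set meets }(s'-zg(s),s')\mid\G_s\bigr)\le Cz^{1-\gamma}.
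\]
Along a fixed sequence of $r$ links, induction gives $\mean g(s)^{-q}\le C^{r+1}$, and shows that (R1) fails with probability at most $C^{r+1}\e^q$. By (Z2), condition (R2) fails with probability at most $\prob(S_e(\e)>\e/4)\le C\e^{1-\gamma}$. The conditions at $1$ and $2$ fail with probability at most $C\e^{1-\gamma}$. Summing over the sequences of links proves \eqref{eq:regular}.

Now put $T=2^n$ and $\e=T^{-\kappa}$, where $0<\kappa<\min(\delta_0,\gamma-\beta)$. Put $j=\lfloor\kappa'n\rfloor$ and $K=2jm+1$, with $\kappa'>0$ so small that \eqref{eq:regular} is summable in $n$. Almost surely, for large $n$, window $n$ is $(K,\e)$-regular. We measure time in units of $T$. By \eqref{eq:coupling}, each $T_e(i)$ in or near the window is then at distance less than $\e/4$ from $S_e(i)$.

The endpoints of the leaves of the $j$-pruned tree lie in $\T_K\cup\{2\}$. Shift each leaf $[s,\bar s)$ to $[s-\e/2,\bar s-\e/2)$. By regularity, the shifted leaves lie in the window and contain all its connection times, and only links of the leaf's set $E$ connect in a shifted leaf.

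By (R2), a point $s'\in\T_K\cap Z_e$ in the window produces at least $\e T^\gamma-1$ connections of $e$ in $(s'-\e/4,s'+\e/2)$. Their total weight is at least $(\e T^\gamma-1)T^{-\beta}\ge2j$. If $|E|=1$, take $s'=s$. The resulting steps split into $j$ blocks of weight at least one. If $|E|\ge2$, then $s_{2j}<\bar s$, and we take $s'=D_e(s_{2i})$ for $e\in E$ and $i<j$. By (R1), $s'\le s_{2i+2}-\e$. So every link of $E$ receives weight at least one in each interval $[s_{2i}-\e/2,s_{2i+2}-\e/2)$.

In both cases \eqref{eq:blocks} applies to the shifted leaf. Together with \eqref{eq:prune}, this gives $\|\Phi_n-M_n\|\le2(2j)^me^{-cj}$, and the lemma follows.
\end{proof}

\subsection{The decay of the velocity}

Assume $\alpha\le\gamma$, and write $\rv_n=\rv[2^n]$. We first check that the weights \eqref{eq:weights} are eventually admissible. Since $\|\rx[t]\|\le C(1+t)$, the nonzero weights in window $n$ are at least $c2^{-\gamma n}$, with $c$ deterministic. With positive probability every $S_e$ spends a time at least $1$ in $(5/4,7/4)$. By (Z4) and \eqref{eq:coupling}, there is thus a positive density of windows in which every link connects at least $2^{\gamma n}-1$ times. In each of them, Lemma \ref{l:contract} reduces $\|\rv\|$ by a fixed factor.

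Hence almost surely $\|\rv[t]\|=O(t^{-2\kappa})$ and $\|\rx[t]\|=O(t^{1-2\kappa})$, for a deterministic $\kappa\in(0,1/2)$. So the weights are admissible for large $n$, with $\beta=\gamma(1-\kappa)$, and Lemma \ref{l:approx} gives
\begin{equation}\label{eq:shadow}
\|\rv_{n+1}-M_n\rv_n\|\le2^{-\delta n}\|\rv_n\|\quad\text{for all large }n .
\end{equation}

\emph{Upper bound.} Group the windows in blocks of $r$. By \eqref{eq:shadow} and the ergodic theorem, for every $\e>0$,
\[
\limsup_{n\to\infty}\frac1n\log\|\rv_n\|\le\frac1r\mean\log\bigl(\|M_{r-1}\cdots M_0\|+\e\bigr).
\]
Let $\e\to0$ and take the infimum over $r$. The upper limit is at most $-\theta\log2$.

\emph{Lower bound.} We may assume $\theta<\infty$. By stationarity, the limit in \eqref{eq:theta} is the same for products started at any window. So \eqref{eq:rankone} gives $W\ne0$ and
\begin{equation}\label{eq:b}
|b_1\cdots b_{i-1}|=2^{-\theta n_i+o(n_i)},\qquad|b_i|=2^{-o(n_i)} .
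\end{equation}
Put $z_i=\|\langle w,\rv_{n_i}\rangle\|$, where $\langle w,\rv\rangle=\sum_lw_l\rv_l\in\R^d$. Suppose that
\begin{equation}\label{eq:cone}
z_i\ge2^{-\delta n_i/3}\|\rv_{n_i}\|
\end{equation}
for some sufficiently large $i$. By \eqref{eq:shadow}, the vector $\rv_{n_{i+1}}$ differs from $M_{n_{i+1}-1}\cdots M_{n_i+1}W\rv_{n_i}$ by at most $C2^{-2\delta n_i/3}z_i$. With \eqref{eq:b}, this gives
\[
\|\rv_{n_{i+1}}\|\le2z_i,\qquad z_{i+1}=|b_i|z_i\bigl(1+O(2^{-\delta n_i/2})\bigr).
\]
So \eqref{eq:cone} holds for $i+1$, and then for all later indices. The relative errors are summable, and therefore
\begin{equation}\label{eq:z}
\frac{z_i}{|b_1\cdots b_{i-1}|}\ \text{ converges to a positive finite limit.}
\end{equation}

It remains to prove that \eqref{eq:cone} holds for infinitely many $i$. For a permutation $\sigma$ of the agents, let $W^\sigma$, $u^\sigma$, $w^\sigma$ and $G_n^\sigma$ be the permuted objects. The vectors $w^\sigma$ span $H$. Let $\F_n$ be generated by the $\zeta^e_t$ with $t<2^n$. We can choose an $\F_n$-measurable permutation $\sigma_n$ with $\|\langle w^{\sigma_n},\rv_n\rangle\|\ge c\|\rv_n\|$.

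Let $Q_n\in\F_n$ be the event that no link connects in $[2^{n-1},2^n)$. Let $B_n^\sigma\in\F_{n+1}$ be the event that $\|\Phi_n-W^\sigma\|\le2^{-\delta n}$ for all admissible weights. It depends only on the connection times in window $n$. By \eqref{eq:coupling} and Lemma \ref{l:approx}, almost surely $G_n^\sigma$ implies $Q_n\cap B_n^\sigma$ for large $n$. So $Q_n$ occurs infinitely often, and $\liminf_n\prob(Q_n\cap B_n^\sigma)>0$.

Condition on $\F_n$, on the event $Q_n$, with $n$ large. By \eqref{eq:tail}, the next connection of a link is at $t\ge2^n$ with probability between $c2^{\gamma n}t^{-1-\gamma}$ and $C2^{\gamma n}t^{-1-\gamma}$. Hence the conditional laws of the future, for the different pasts in $Q_n$, are within constant factors of each other. It follows that $\prob(B_n^{\sigma_n}\mid\F_n)\ge c$ on $Q_n$. By L\'evy's conditional Borel--Cantelli lemma, $B_n^{\sigma_n}$ occurs infinitely often.

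Take a large such $n$, write $\sigma=\sigma_n$, and choose $i$ with $n_{i-1}\le n<n_i$. Put $P=M_{n_i-1}\cdots M_{n+1}$. By \eqref{eq:rankone}, $\|WPM_n\|\ge|b_{i-1}|\,\|W\|$. Since $\|M_n-W^\sigma\|\le2^{1-\delta n}$, we get $|\langle w,Pu^\sigma\rangle|\ge2^{-o(n)}$. Then \eqref{eq:shadow} gives
\[
z_i\ge|\langle w,Pu^\sigma\rangle|\,\|\langle w^\sigma,\rv_n\rangle\|-C2^{-\delta n}\|\rv_n\|\ge2^{-o(n)}\|\rv_{n_i}\|,
\]
which implies \eqref{eq:cone}.

Thus \eqref{eq:z} holds almost surely, and $\|\rv_{n_i}\|\ge z_i=2^{-\theta n_i+o(n_i)}$. As $n_{i+1}/n_i\to1$ and $\|\rv[t]\|$ is monotone, the two bounds prove the limit in (i).

\subsection{The positions, and the case $\alpha>\gamma$}

If $\alpha\le\gamma$ and $\theta>1$, then $\sum_t\|\rv[t]\|<\infty$ and the system flocks.

Let $\alpha\le\gamma$ and $\theta\le1$. By the definition of $G_n$ and \eqref{eq:coupling}, for large $i$ no link connects in $[2^{n_i},(1+\ell/2)2^{n_i}]$. During this interval $\rx$ moves a distance at least $c2^{n_i}z_i$. If $\theta<1$, this distance tends to infinity, so $\rx[t]$ is unbounded.

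If $\theta=1$, we use Atkinson's theorem \cite{At}: the partial sums of a stationary ergodic sequence of integrable variables with mean zero almost surely return to $[-1,1]$ infinitely often. Conditionally on $G_0$, the variables $\log|b_i|+(n_{i+1}-n_i)\log2$ form a stationary ergodic sequence. The return times are integrable and $\log|b_i|\le0$, so \eqref{eq:b} shows that these variables are integrable with mean zero. The same holds conditionally on any $G_n$, starting from window $n$. By \eqref{eq:z}, almost surely $2^{n_i}z_i$ does not tend to zero. Hence $\rx[t]$ does not converge, and (i) is proved.

Finally, let $\alpha>\gamma$. Choose a coordinate in which the initial velocities are not all equal. Split the agents into two groups whose velocities in this coordinate are separated by a gap $g>0$, and define the accumulated flux $F$ as in Lemma \ref{l:contract}. While $F<g/4$ the gap is at least $g/2$, so agents in different groups are at distance at least $hgt/2-C$. For large $t$, each connection at step $t$ then adds at most $C_1t^{-\alpha}$ to $F$, with $C_1$ deterministic.

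Since $T_e(i)\ge i^{1/\gamma-o(1)}$, the sum $\sum_{e,i}(t_0+T_e(i)-T_e(1))^{-\alpha}$ tends to zero almost surely as $t_0\to\infty$. This sum is independent of the first connection times, which have unbounded support. So for large $t_0$ there is a positive probability that no link connects before $t_0$ and that $C_1\sum_{e,i}T_e(i)^{-\alpha}<g/4$. On this event, by induction, $F<g/4$ at all times, and the gap never closes. This proves (ii).\qed

\section{Proof of Theorem \ref{th:prime}}

\subsection{Infinite exponent}

Averaging over a group of $q$ agents is the matrix $\Pi_E$ of a tree $E$ with $q-1$ links. At $\gamma=\gamma_c$ each averaging over $p$ agents is costly, so we need to use as few as possible.

\begin{lemma}\label{l:word}
The complete averaging of $k$ agents is a product of pair averagings and of one averaging over $q$ agents for each odd prime factor $q$ of $k$, counted with multiplicity.
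\end{lemma}

\begin{proof}
Begin with $W$. It then suffices to prove the following statement, by induction on $k$, the case $k=1$ being trivial. For each $0\le a\le k$, some product of the stated form equalizes every vector that is constant on the first $a$ agents and constant on the rest.

Let $q$ be a prime factor of $k$, and divide the agents into $q$ consecutive blocks of size $k/q$. At most one block contains agents of both kinds. Equalize it by the induction hypothesis, using any block if there is none. The vector is now constant on each block.

Divide the agents into $k/q$ groups, each with one agent from every block. The mean of every group is the global mean. Average over the first group, so that its $q$ agents hold the global mean. Now take the other groups in turn. Add to each group enough agents of the first group to make its size a power of two, which is possible because $[q,2q]$ contains one. The enlarged group still has the global mean, and it can be equalized by pair averagings.
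\end{proof}

Apply Lemma \ref{l:pattern} to this product, which is zero on $H$. Note that $1/(1-\gamma_c)=p-1$. If $\gamma>\gamma_c$, all the link sets involved are small, so $\prob(M_0=0)>0$. If $\gamma=\gamma_c$, the number $a$ of critical link sets is the multiplicity of $p$ in $k$, and
\[
\prob\bigl(\|M_0\|\le ae^{-cx}\bigr)\ge cx^{-a/2},\qquad x=1,2,\dots
\]
The right side is not summable when $a\le2$. In both cases $\mean\log\|M_0\|=-\infty$, and $\theta=\infty$ by \eqref{eq:theta}.

\subsection{Finite exponent}

Assume now that $\gamma<\gamma_c$, or that $\gamma=\gamma_c$ and $p^3$ divides $k$. Let $P$ be a product of $K\ge1$ matrices $\Pi_E$, where at most two of the sets $E$ are critical and the others are small. We claim that
\begin{equation}\label{eq:height}
\|P\|\ge(k!)^{-K}.
\end{equation}
The components of a small set have fewer than $p$ agents. The components of a critical set have fewer than $p$ agents if $\gamma<\gamma_c$, and at most $p$ if $\gamma=\gamma_c$. So the reduced denominators of the entries of $P$ are not divisible by $p$ in the first case, and not divisible by $p^3$ in the second. In either case no entry equals $1/k$. Both $1/k$ and the entries are integer multiples of $(k!)^{-K}$. The norm of $P$ on $H$ is its distance from the complete averaging, so \eqref{eq:height} follows. In particular $W\ne0$.

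Let $\nu$ be the first $n\ge1$ for which $G_n$ occurs, and put
\[
\Xi=-\log\|M_\nu\cdots M_0\|.
\]
It suffices to prove that $\mean\Xi<\infty$. Indeed, if $\Xi_n$ is the same variable started at window $n$, then $-\log|b_i|\le\Xi_{n_i}$ by \eqref{eq:rankone}. Hence $-\log|b_1\cdots b_{i-1}|\le\sum_{n<n_i}\Xi_n$, and the ergodic theorem gives $\theta\log2\le\mean\Xi$.

We show that $\prob(\Xi>x)\le Cx^{-1.3}$ for large $x$. Call a node small, critical or large according to its link set. The ancestors of a critical node are large, so each branch contains at most one critical node.

Label a node by its window and by the sequence of child indices that leads to it. For the probability estimates only, we also split the nodes with $N=\infty$ and $|E|\ge2$ into their infinitely many rounds. Then the left endpoint of the node with a given label is a $\G$-stopping time, infinite if there is no such node. Its link set and its right endpoint are known at that time, so Lemma \ref{l:rounds} applies to it.

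Put $y=\lceil x^{1/(200m)}\rceil$. Consider the following events, of which the last three concern the windows $0,\dots,y$.
\begin{enumerate}
\item We have $\nu\le y$. By Lemma \ref{l:pattern}, applied to every fourth window, this fails with probability at most $Ce^{-cy}$.
\item Every non-critical node with indices at most $x$ has $N\le y$, or is small with $N=\infty$. By Lemma \ref{l:rounds}(a) and (c), this fails with probability at most $Cyx^me^{-c\sqrt y}$.
\item The windows are $(my+1,e^{-y^2})$-regular. By \eqref{eq:regular}, this fails with probability at most $Ce^{-cy^2}$.
\item Among the critical nodes with indices at most $y$ and $\rho\le e^{y^2}$, at most two have $N>x^{0.9}$.
\end{enumerate}
For the last event there are at most $Cy^m$ labels. Distinct critical nodes are disjoint, and the value of $N$ is known at the end of a node. So we may apply Lemma \ref{l:rounds}(b) successively to three labels, in order of time. The last event therefore fails with probability at most
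\[
C\bigl(y^{m+2}x^{-0.45}\bigr)^3\le Cx^{-1.3}.
\]

Suppose that all four events occur. By the second, all critical nodes have indices at most $y$. By the third and (R1), they have $\rho\le e^{y^2}$. So at most two critical nodes have $N>x^{0.9}$. We can therefore choose $z\in\{x^{0.90},x^{0.92},x^{0.94}\}$ such that no critical node has $z<N\le zx^{0.02}$.

Take $j=\lfloor zx^{0.02}/2\rfloor$, and consider the $j$-pruned trees of the windows $0,\dots,\nu$. In these trees a critical node has at most $z$ children, and any other node has at most $y$. The total number $K$ of leaves thus satisfies
\[
K\le(y+1)y^mz\le Czx^{0.01}.
\]
All these leaves are small leaves of the original trees, except for at most two critical nodes. By \eqref{eq:height} and \eqref{eq:prune},
\[
\|M_\nu\cdots M_0\|\ge(k!)^{-K}-2e^{-cj}\ge\tfrac12(k!)^{-K}\ge e^{-x}
\]
for large $x$, because $K/j=O(x^{-0.01})$ and $K=O(x^{0.95})$. This proves the tail bound, and hence Theorem \ref{th:prime}.\qed

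\section{Proof of Theorem \ref{th:values}}

Let $\gamma<1/2$. Then every set of two or more links is large, so every leaf carries a single link. The points of the sets in $[1,2^n)$ fall into finitely many maximal runs, each belonging to one link. The matrix $M_{n-1}\cdots M_0$ is the product of one pair averaging for each run.

A run of $Z_e$ ends at $x$ exactly when $x$ is the left end of a gap of $Z_e$ that contains a point of another set. The potential density of $S_e$ at $x$, multiplied by the L\'evy measure of $(z,\infty)$, equals $\frac{\sin\pi\gamma}{\pi}x^{\gamma-1}z^{-\gamma}$ (see \cite{Be}). By (Z1), the distance from $x$ to the next point of another set has the law of $x\min(\xi_1,\dots,\xi_{m-1})$, where the $\xi_i$ are independent copies of $\xi$. By the compensation formula, the expected number of runs ending in $[1,2)$ is $R\int_1^2dx/x=R\log2$, where
\[
R=m\,\frac{\sin\pi\gamma}{\pi}\;\mean\bigl[\min(\xi_1,\dots,\xi_{m-1})^{-\gamma}\bigr].
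\]
By the ergodic theorem, the number of runs in $[1,2^n)$ is $(R\log2+o(1))n$.

\smallskip
(i) The entries of a product of $r$ pair averagings are integer multiples of $2^{-r}$. If $k$ is not a power of two, they differ from $1/k$ by at least $2^{-r}/k$. Hence $\theta\le R\log2$. The expectation in $R$ is at most $(m-1)\mean\xi^{-\gamma}=(m-1)/(2\cos\pi\gamma)$, which gives (i).

\smallskip
(ii) For $k=3$, the pair averagings project the plane $H$ onto three lines at mutual angles $\pi/3$. Each run after the first therefore halves the norm of the product, and $\theta=R\log2$. Writing the smaller of $\xi_1,\xi_2$ as $z$ and the larger as $z/r$, we get
\[
R=6\Bigl(\frac{\sin\pi\gamma}{\pi}\Bigr)^3\int_0^1r^{\gamma-1}\int_0^\infty\frac{z^{1-3\gamma}}{(1+z)(r+z)}\,dz\,dr .
\]
The inner integral equals $\frac{\pi}{\sin3\pi\gamma}\,\frac{1-r^{1-3\gamma}}{1-r}$. Expanding $1/(1-r)$ in powers of $r$ gives \eqref{eq:three}, and the limits at $0$ and $1/2$ follow from that formula.

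Since $\sin3x=4\sin x\,\sin(\frac\pi3-x)\sin(\frac\pi3+x)$, term $j$ of \eqref{eq:three} is a positive constant times
\[
\frac{\sin\pi\gamma}{\sin(\pi\gamma+\pi/3)}\cdot\frac{\sin\pi\gamma}{j+\gamma}\cdot\frac{1/3-\gamma}{\sin\pi(1/3-\gamma)}\cdot\frac1{j+1-2\gamma}.
\]
The function $\pi\cot\pi x-1/x$ is decreasing on $(-1,1)$, and $\sin x\,\sin(x+\pi/3)\le3/4$. So on $(0,1/2)$ the logarithmic derivatives of the four factors are at least $2\pi/\sqrt3$, $-2$, $\pi/\sqrt3-3$ and $0$. These bounds add up to $\sqrt3\,\pi-5>0$, which proves the monotonicity.

\smallskip
(iii) Now let $\gamma\in(0,1)$ be arbitrary. As in \cite{CS,CDMS}, we use the Fiedler number of a graph, which is the least eigenvalue of its Laplacian on $H$. By (Z1) and the inequality $\sin\pi\gamma\ge\pi\gamma(1-\gamma)$, a set meets $[1,2)$ with probability at least $\gamma/2$. Choose $b\in(1,2)$ so that it meets $[1,b)$ with probability $\gamma/8$. For large $\lambda$, the links appear in $\Psi^\lambda([1,b))$ independently, each with the same probability, which lies in $[\gamma/10,\gamma/8]$.

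Apply the factors of this product one by one to a unit vector in $H$. Each time a new link appears, it is uniformly distributed among the unused links, given the previous factors. If the used links form a graph of maximal degree at most $k/4$, the unused links form a graph with Fiedler number at least $k/2$. The new link then lowers the squared norm of the current vector $y$, in conditional mean, by at least
\[
\frac1m\sum_{\{i,j\}\text{ unused}}\frac{(y_i-y_j)^2}2\ge\frac{\|y\|^2}{2k}.
\]
The other factors do not increase the norm. By Chernoff's bounds, fewer than $\gamma m/20$ links appear with probability at most $e^{-\gamma m/80}$, and some degree exceeds $k/4$ with probability at most $ke^{-k/24}$. Letting $\lambda\to\infty$, we obtain for every unit vector $y\in H$
\[
\mean\|M_0y\|^2\le\Bigl(1-\frac1{2k}\Bigr)^{\gamma m/20}+e^{-\gamma m/80}+ke^{-k/24}\le(k+2)e^{-\gamma k/160}.
\]
Summing over an orthonormal basis of $H$ gives $\mean\|M_0\|^2\le4k^2e^{-\gamma k/160}$. By \eqref{eq:theta} and Jensen's inequality, $\theta\log2\ge-\frac12\log\mean\|M_0\|^2$, which gives (iii).\qed

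\end{document}
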